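# The limits of rounding functions for set covering and cut covering problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Vohra proposed to solve covering problems by setting each variable to one, independently, with a probability that is a function of its value in the linear programming (LP) relaxation. They asked for the best such function. They also conjectured that for cut covering problems the guarantee is governed by the threshold of the corresponding property in a uniform random graph.

We determine asymptotically the best guarantee obtainable from a basic optimal solution in several settings. For cut covering with a proper requirement function on $n$ vertices, the best ratio attainable with high probability is $(1/\mathrm e+o(1))\,n/\ln n$. If expected cost is measured conditionally on feasibility, the best ratio of a nondecreasing function is $\Theta(\sqrt n)$. Both lower bounds hold for Steiner tree instances with a unique LP optimum. Up to constants they also hold for a graph property with the same threshold as connectivity, which disproves the conjecture. For set covering with column sums at most $D$, the best conditional ratio is $\ln D+\ln\ln D+1+o(1)$.

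## 1. Introduction

Randomized rounding [1] is attractive because it needs no knowledge of the problem beyond an LP solution. Bertsimas and Vohra [2] showed that, with nonlinear rounding functions, it gives logarithmic guarantees for a range of covering problems

$$\min\{cx:\ Ax\ge b,\ x_j\in\{0,1\}\},$$

where all data are nonnegative. Their paper ends with two questions on the reach of the method:

1. *Which rounding function is best, and what guarantee does it give?*
2. *For cut covering problems, is the guarantee predicted by the theory of uniform random graphs?*

Integrality gaps do not explain the limits that we find. In the cut covering problems on which we concentrate the gap is at most two. It is also not enough to exhibit a fractional point that rounds badly, since an LP solver need not return that point. In every lower bound theorem below, the LP optimum is therefore *unique*, and the rounding function may be chosen after the instance is known.

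We prove the following results.

1. For cut covering with a proper function, no rounding function finds, with constant probability, a solution within $(1/\mathrm e-\varepsilon)\,n/\ln n$ of the LP value on all instances. Polynomially many trials can improve only the constant. The function $\min\{1,kx\}$, applied to a basic optimal solution, attains $(1/\mathrm e+\varepsilon)\,n/\ln n$ for every integer-valued proper function. For spanning trees the corresponding ratio is $(2+o(1))\ln n$.
2. The randomized guarantees in [2] are stated for the expected cost *given* feasibility. Under this measure the best ratio for proper functions, over nondecreasing rounding functions, is $\Theta(\sqrt n)$.
3. Conjecture 1 of [2] fails under both measures for the property that all components have order divisible by three. It predicts $O(\ln n)$ for this property.
4. For set covering with column sums at most $D$, the function used in [2] has the best conditional guarantee up to an additive $o(1)$ as $D\to\infty$. Every rounding function thus loses an additive $\ln\ln D$ against the greedy heuristic.

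Section 2 defines the heuristic and treats set covering. Section 3 constructs the extreme points behind the cut covering lower bounds and proves two properties of basic solutions. Section 4 derives the matching bounds and applies them to the conjecture. Section 5 lists some open problems.

## 2. Rounding functions

A *rounding function* is any map $\rho:[0,1]\to[0,1]$. We study the following scheme.

**The rounding heuristic**

1. Find a basic optimal solution $x$ of the relaxation with $0\le x_j\le 1$. Let $Z=cx$.
2. Independently for each $j$, set $X_j=1$ with probability $p_j=\rho(x_j)$, and $X_j=0$ otherwise.

We write $Z_H=cX$, and $F$ for the event that $X$ is feasible. All instances are assumed to be feasible.

### 2.1. Making an extreme point the unique optimum

Suppose that a feasible point $x$ is the only solution of a subsystem $a_iy=b_i$, $i\in I$, of the covering constraints. For any multipliers $\mu_i>0$, it is then the unique optimum for the costs

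$$c=\sum_{i\in I}\mu_ia_i,\qquad\text{and}\qquad Z=\sum_{i\in I}\mu_ib_i. \tag{1}$$

Indeed, a feasible $y$ costs at least $\sum\mu_ib_i$, with equality only if it solves the subsystem. We will give multiplier one to a few constraints and a very small multiplier to the others.

### 2.2. The set covering problem

Let $A$ be a 0–1 matrix with column sums at most $D$, and let $b$ be the all-ones vector. Define

$$\beta(D)=\inf_{k>0}\frac{k}{(1-\mathrm e^{-k})^{D}}.$$

For $D\ge2$ the infimum is attained at the root $k>1$ of $\mathrm e^k=1+Dk$. There $k=\ln D+\ln\ln D+o(1)$ and $\beta(D)=k(1+1/(Dk))^D$, so

$$\beta(D)=\ln D+\ln\ln D+1+o(1).$$

The proof of Theorem 1 in [2] shows that $\rho(x)=1-(1-x)^k$ gives $E[Z_H\mid F]\le\beta(D)Z$. The same second-order term appears in the alteration method of Chekuri and Quanrud [3]. The greedy heuristic achieves $\ln D+1$ [4], so one might suspect that the term $\ln\ln D$ is an artifact of the analysis. For conditioned rounding it is not.

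**Theorem 1.** *For every $D\ge4$ and $\varepsilon>0$ there is a set covering instance, with column sums at most $D$ and a unique LP optimum, on which every rounding function with $P\{F\}>0$ satisfies*

$$E[Z_H\mid F]\ge(\beta(D-2)-\varepsilon)\,Z.$$

**Proof.** We describe each row as a set of columns. Let $d=D-2$ and let $W$ be large. The *main row* consists of $W$ *top* columns. Each top column lies in $d$ *side rows*, and each side row contains $W-1$ further *bottom* columns of its own.

Every top or bottom column $u_0$ receives a private *anchor*. This consists of new columns $u_1,\dots,u_W,h_1,\dots,h_W$ and the rows

$$\{u_{i-1},h_i\},\quad\{h_i,u_i\}\quad(1\le i\le W),\qquad\{u_1,\dots,u_W\}.$$

All column sums are at most $D$. Equality in the anchor rows forces the value $1/W$ on every $u_i$ and $1-1/W$ on every $h_i$. This point satisfies the other rows with equality as well. Apply (1) with multiplier one on the main row. Then $Z$ is as close to one as we wish, and $Z_H\ge M$, where $M$ is the number of top columns chosen.

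We condition on $F$ in three steps. First condition on the anchor rows being covered. The anchors are disjoint and identical, so the top and bottom columns remain independent, with a common probability $p$. We have $p>0$ because $P\{F\}>0$.

Next condition on the side rows being covered. Each top column is now chosen with probability

$$\pi=\frac{p}{p+(1-p)\left(1-(1-p)^{W-1}\right)^d}.$$

Finally, conditioning on $M\ge1$ can only raise the mean of $M$. Hence $E[M\mid F]\ge W\pi$.

If $p=1$, this bound equals $W$. Otherwise put $k=Wp/(1-p)$. Then $(1-p)^{W-1}\ge(1+k/W)^{-W}\ge\mathrm e^{-k}$, and so

$$\frac1{W\pi}\le\frac1W+\frac{(1-\mathrm e^{-k})^d}{k}\le\frac1W+\frac1{\beta(d)}.$$

The right side does not depend on $\rho$. Taking $W$ large proves the theorem. □

## 3. Extreme points of cut covering problems

Let $G=(V,E)$ have $n$ vertices, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $f:2^V\to\mathbb Z_+$. The relaxation of the cut covering problem is

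$$Z=\min\{cx:\ x(\delta(S))\ge f(S)\ \text{ for all }S\subseteq V,\ \ 0\le x\le1\}.$$

A set is *tight* if its constraint holds with equality. We write $x(S:T)$ for the total value of the edges between disjoint sets $S$ and $T$.

The function $f$ is *proper* if $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S$ and $T$ [5,6]. Our main lower bounds concern two proper 0–1 functions. A parameter $\kappa$ lets us treat them together.

- *The Steiner tree problem* ($\kappa=1$). Here $f(S)=1$ if and only if $S$ separates two terminals.
- *The divisibility problem* ($\kappa=3$). Here $3\mid n$, and $f(S)=1$ if and only if $3\nmid|S|$. A graph is feasible exactly when the order of each component is divisible by three.

### 3.1. A rigid gadget

We need an extreme point with a tight cut made of $W$ edges of value $1/W$, using only $O(W)$ vertices. Extreme points of the subtour relaxation with small entries or large degrees were found by Boyd and Pulleyblank, by Cheung and by Pritchard; see [7]. Cheung's have degree of order $W$ on order $W^2$ vertices. Pritchard's have linear degree, but the values at the vertex of high degree decrease geometrically. Like Pritchard's construction, ours is determined by singletons, consecutive pairs and nested intervals.

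Let $w\ge3$, $W=2w$, $z=1/W$ and $N=4w+3$. The *gadget* has the $2W+4$ vertices $\Gamma=\{0,1,\dots,N\}$ and is symmetric under $j\mapsto N-j$. Its edges are as follows.

1. *Path edges.* The edges $\{2i-1,2i\}$ have value $1/2$. The edges $\{2i,2i+1\}$ have value $1/2-z$.
2. *Chords.* The edges $\{0,2i\}$ for $1\le i\le w+1$, and their mirror images, have value $z$.
3. *Port edges.* The vertices $1,3,\dots,2w-1$ and their mirror images are *ports*. Each port has one edge of value $z$ that leaves $\Gamma$.

There are $W$ ports, no two of them consecutive. Each *inner* vertex $1,\dots,N-1$ meets exactly one chord or port edge.

Let $\mathcal T$ consist of the singletons of $\Gamma$ and the sets

$$P_i=\{2i-1,2i\}\quad(1\le i\le2w+1),$$

$$A_i=\{0,\dots,2i\}\quad(0\le i\le w+1),\qquad B_i=\{N-2i,\dots,N\}\quad(0\le i\le w).$$

Note that $A_{w+1}$ and $B_w$ partition $\Gamma$.

**Proposition 1.**

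(a) *The values $x$ above are the unique solution, on the edges meeting $\Gamma$, of $y(\delta(S))=1$ for all $S\in\mathcal T$.*

(b) *We have $x(\delta(S))\ge1$ for $\emptyset\ne S\subseteq\Gamma$. If also $S\neq\Gamma$, then $x(S:\Gamma\setminus S)\ge1/2$.*

**Proof.** (a) Suppose that two disjoint sets both have cut value one. Their union then has cut value one if and only if the value between them is $1/2$. Under $x$ every vertex has degree one, each pair $P_i$ is joined by value $1/2$, and $x(A_{i-1}:P_i)=(1/2-z)+z$. Together with the symmetry, this shows that $x$ is a solution.

Let $y$ be any solution, and let $h_i$ be its value on $\{2i,2i+1\}$. The edges inside the pairs have value $1/2$. For $1\le i\le w+1$, the equation $y(A_{i-1}:P_i)=1/2$ and the degree equation at $2i$ give

$$h_{i-1}+y_{\{0,2i\}}=\tfrac12=h_i+y_{\{0,2i\}}.$$

Thus $h_0=\dots=h_{w+1}$. In the same way the sets $B_i$ give $h_{2w+1}=\dots=h_{w+1}$. Call the common value $h$. By the degree equations at the inner vertices, all chords and port edges have value $1/2-h$. The equation at vertex $0$ reads $h+(w+1)(1/2-h)=1$, so $h=1/2-z$.

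(b) We distinguish cases by the number of path edges in $\delta(S)$. If there are none, then $S=\Gamma$ and the port edges contribute one. If there are at least three, they contribute at least $3(1/2-z)\ge1$.

Suppose that there is one. By symmetry we may assume $0\in S$ and $N\notin S$. Send $1/2-z$ units of flow along the path. For each $1\le i\le w+1$, send $z$ units along $0,\,2i,\,2i-1$ and onward through the chord or port edge at $2i-1$. This flow has value one, respects the capacities $x$, and ends outside $S$.

Suppose that there are two. They contribute at least $1-2z$, and $S$ is either an interval $I$ of inner vertices or $\Gamma\setminus I$. If $S=I$, then either $S$ is a singleton or at least two edges of value $z$ leave it. If $S=\Gamma\setminus I$, the cut contains the chords that meet $I$ and the port edges that do not. Either $I$ meets two chords, or it contains at most two ports. In both cases at least two edges of value $z$ are cut.

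The last assertion follows from $2x(S:\Gamma\setminus S)=x(\delta(S))+x(\delta(\Gamma\setminus S))-x(\delta(\Gamma))$. □

### 3.2. Joining two gadgets

A *network* consists of two gadgets $\Gamma,\Gamma'$, a set $U$ of further vertices, and *middle edges* of value $z$. The middle edges are the port edges together with the edges inside $U$. We require two properties.

1. The middle edges have an acyclic orientation in which they leave $\Gamma$, enter $\Gamma'$, and give each vertex of $U$ equal indegree and outdegree.
2. The set $U$ induces a forest.

By the first property, the middle edges split into $W$ edge-disjoint paths from the ports of $\Gamma$ to those of $\Gamma'$. Fix a topological order of $U$, and let $U_j$ consist of its first $j$ vertices, $0\le j\le|U|$. We call the cuts $\delta(\Gamma\cup U_j)$ *layers*. Each of the $W$ paths crosses each layer once, so every layer has value one.

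**Proposition 2.** *Consider either of the two problems, and let $n$ be a multiple of $\kappa$. Take a network with at most $n/\kappa$ vertices, a nonempty set $\mathcal C$ of layers, and $\eta>0$. By adding isolated vertices and then pendant leaves, one obtains an instance on $n$ vertices with the following properties.*

(a) *The LP optimum is unique. It agrees with $x$ on the network and equals one on the leaf edges.*

(b) *$Z\le(1+\eta)|\mathcal C|$, and always $Z_H\ge\sum_{C\in\mathcal C}X(C)$.*

(c) *Every feasible edge set contains all leaf edges and a path from $\Gamma$ to $\Gamma'$. Every edge set that contains all leaf edges and connects all of $\Gamma\cup\Gamma'$ is feasible.*

**Proof.** For the Steiner tree problem, let the terminals be $\Gamma\cup\Gamma'$ and add isolated vertices to reach $n$. No leaves are needed, and (c) is clear.

To see that $x$ is feasible, let $S$ separate two terminals. If $S$ splits both gadgets, each contributes at least $1/2$ by Proposition 1(b). Otherwise, after complementing $S$ or exchanging the gadgets, we may assume that $S$ meets $\Gamma$ and misses $\Gamma'$. Each of the $W$ paths that starts in $S$ must leave $S$. Hence $x(\delta(S))\ge x(\delta(S\cap\Gamma))\ge1$.

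Suppose that $y$ gives value one to all layers and to the cuts of both copies of $\mathcal T$. By Proposition 1(a), $y=x$ on the edges meeting the gadgets. Subtracting consecutive layers shows that $y$ conserves flow at each vertex of $U$. So $y-x$ is a circulation on a forest, and it vanishes. Now (1), with multiplier one on $\mathcal C$, gives (a) and (b).

For the divisibility problem, we assign weights $\omega(v)\in\{1,2,3\}$ and attach $\omega(v)-1$ leaves to each vertex $v$. Put $\omega=3$ on $U$, and in $\Gamma$ put $\omega(0)=1$ and $\omega(N)=2$.

Suppose that $A_{i-1}$ has weight $\sigma\not\equiv0\pmod 3$. Give both vertices of $P_i$ the weight in $\{1,2\}$ congruent to $-\sigma$. Then $\omega(P_i)\equiv\sigma$ and $\omega(A_i)\equiv2\sigma$. Proceed in the same way along the sets $B_i$. Every member of $\mathcal T$ now has nonzero weight modulo 3. So does $\Gamma$, since

$$\omega(\Gamma)=\omega(A_{w+1})+\omega(B_w)\equiv2^{w+1}+2^{w+1}.$$

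On $\Gamma'$ use the weights $3-\omega$. The total number of vertices is a multiple of three and is at most $n$. We reach $n$ by adding isolated vertices of weight three, with their leaves.

A set that separates a leaf from its neighbor has cut value at least one. Any other set with $3\nmid|S|$ must split $\Gamma\cup\Gamma'$. Hence $x$, extended by ones, is feasible. The tight sets used above, enlarged by their leaves, all have requirement one. Together with the singleton leaves they determine $x$, and (1) again gives (a) and (b).

A feasible edge set contains every leaf edge. If it had no path from $\Gamma$ to $\Gamma'$, the components meeting $\Gamma$ would have total order congruent to $\omega(\Gamma)\not\equiv0$. Conversely, if all leaf edges are present and $\Gamma\cup\Gamma'$ lies in one component, then every component has order divisible by three. This proves (c). □

### 3.3. Two properties of basic solutions

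For the upper bounds we use two theorems of Jain [8]. They apply to weakly supermodular requirements. These include proper functions, as well as the requirements that remain after the edges of value one are fixed [6,8]. Let $f$ be proper, let $x$ be a basic solution, and let $E_0=\{e:0<x_e<1\}$.

- **(J1)** There is a laminar family $\mathcal L$ of $|E_0|$ tight sets such that the incidence vectors of the sets $\delta(S)\cap E_0$, $S\in\mathcal L$, are linearly independent.
- **(J2)** For all nonnegative costs, some feasible edge set costs at most twice the LP value.

Part (a) below is a form of the fractional token count of Nagarajan, Ravi and Singh [9]. The more familiar bound $|E_0|<2n$ would lose a factor of two in Theorem 4.

**Proposition 3.** *Let $f$ be proper and let $x$ be a basic optimal solution. Then*

(a) $\displaystyle\sum_{e:\,0<x_e<1/2}(1-2x_e)\le n$;

(b) *$c_e\le Z$ for every $e\in E_0$.*

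**Proof.** For every tight set $S$, the number $x(\delta(S)\cap E_0)$ is an integer.

(a) At most $n$ members of $\mathcal L$ contain a vertex that lies in none of their children. Every other member $R$ is partitioned by its children. Let $E_R$ consist of the edges of $E_0$ that join different children of $R$. The sum of the children's cut vectors, minus that of $R$, is twice the incidence vector of $E_R$. By independence $E_R\ne\emptyset$, so $2x(E_R)$ is a positive integer. It follows that $\sum_{e\in E_R}\min\{1,2x_e\}\ge1$. The sets $E_R$ are disjoint, and therefore

$$|E_0|=|\mathcal L|\le n+\sum_{e\in E_0}\min\{1,2x_e\}.$$

Rearranging gives (a).

(b) Let $y_S$ be the optimal dual variables of the cut constraints. By complementary slackness, $y_S>0$ only for tight sets, and $c_e=\sum_{S:\,e\in\delta(S)}y_S$ for $e\in E_0$. Hence

$$Z\ge\sum_{e'\in E_0}c_{e'}x_{e'}=\sum_Sy_S\,x(\delta(S)\cap E_0)\ge\sum_{S:\,e\in\delta(S)}y_S=c_e.\qquad□$$

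## 4. Rounding for cut covering problems

All upper bounds in this section use $\rho_k(x)=\min\{1,kx\}$ with $k>2$, applied to a basic optimal solution for a proper function. We first record three estimates.

Call an edge *light* if $0<x_e<1/k$. The other edges of the support are always chosen. By Proposition 3(a) there are at most $nk/(k-2)$ light edges. On the support put $\ell_e=\ln(1/p_e)$, which is zero unless $e$ is light. Since $x\ln(1/(kx))\le1/(\mathrm ek)$, we obtain

$$\sum_{e\text{ light}}x_e\le\frac n{k-2},\qquad\sum_ex_e\ell_e\le\frac n{\mathrm e(k-2)}. \tag{2}$$

We have $E[Z_H]\le kZ$, and Proposition 3(b) gives $\operatorname{Var}Z_H\le\sum_{e\in E_0}c_e^2p_e\le kZ^2$. By Chebyshev's inequality,

$$P\{Z_H>(1+\varepsilon)kZ\}\le\frac1{\varepsilon^2k}. \tag{3}$$

### 4.1. Spanning trees

Let $f(S)=1$ for all $S\ne\emptyset,V$. Alon [10] proved that $k=O(\ln n)$ suffices for connectivity, and this is the evidence for the conjecture given in [2]. Karger [11] treats higher uniform connectivity. The constant 2 in part (a) below goes back to Lomonosov and Polesskii [12]. Goemans, Harvey, Jain and Singh [13] showed that repeated sampling needs $\Omega(\ln n)$ rounds at certain extreme points of the directed subtour relaxation. Part (b) gives the sharp constant, for every rounding function.

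**Theorem 2.** *Fix $0<\varepsilon<1$ and consider the spanning tree problem.*

(a) *With $k=(2+\varepsilon)\ln n$, the function $\rho_k$ gives $P\{F\text{ and }Z_H\le(1+\varepsilon)kZ\}=1-o(1)$.*

(b) *For all large $n$ there is an instance with a unique LP optimum on which $P\{F\text{ and }Z_H\le(2-\varepsilon)Z\ln n\}=o(1)$, uniformly over all rounding functions.*

**Proof.** (a) Let each edge $e$ arrive at an independent exponential time of rate $x_e$. It has arrived by time $k$ with probability at most $\rho_k(x_e)$. While there are $j\ge2$ components, the edges between them have total rate at least $j/2$. The time needed to become connected is thus dominated by a sum of independent exponentials with means $2/j$, $2\le j\le n$. This sum has mean at most $2\ln n$ and bounded variance. Chebyshev's inequality and (3) finish the proof.

(b) Take $w=\lceil\ln^2n\rceil$ and arrange $t=\lfloor n/(4w+4)\rfloor$ gadgets in a ring. Join consecutive gadgets by a *bundle* of $w$ port edges, which has total value $1/2$. Attach the remaining vertices as leaves, by edges of value one.

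To check feasibility, we may ignore the leaves. A cut that splits no gadget contains two bundles. A cut that splits two gadgets has value at least one by Proposition 1(b). If it splits exactly one, then either it also contains a whole bundle, or all other gadgets lie on one side. Proposition 1(b) gives value at least one in both cases.

By Proposition 1(a) and (1), this point can be made the unique optimum. We put multiplier one on the cuts around the $t$ gadgets. Then $Z=(1+o(1))t$ and $Z_H\ge2M$, where $M$ counts the chosen bundle edges.

Let $p=\rho(z)$. If $wp\le(1-\varepsilon/4)\ln n$, each bundle is empty, independently, with probability at least $n^{-1+\varepsilon/4-o(1)}$. Since $t=n^{1-o(1)}$, two bundles are empty with high probability, and $F$ fails. Otherwise, with high probability, $2M\ge(2-\varepsilon/2-o(1))\,t\ln n$. □

### 4.2. Proper functions

It is known that independent sampling behaves badly on many parallel paths of logarithmic length. Goel, Kapralov and Khanna [14] use this obstruction for perfect matchings, and Hajiaghayi and Seddighin [15, Appendix B] use it for connectivity augmentation. In those examples the relaxation also has an integral optimal solution, so they do not show that the bad point must be rounded. Proposition 2 places the same obstruction inside a unique optimum, at the expense of only $o(n)$ vertices.

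**Theorem 3.** *Fix $b\ge0$ and $0<\varepsilon<1$, and consider the Steiner tree problem or the divisibility problem. For every large multiple $n$ of $\kappa$ there is an instance on a simple graph with $n$ vertices and a unique LP optimum, on which every rounding function satisfies*

$$P\left\{F\ \text{ and }\ Z_H\le\frac{(1-\varepsilon)\,n}{\kappa(b+1)\,\mathrm e\ln n}\,Z\right\}\le\frac{n^{-b}}{\ln n}.$$

**Proof.** Let $L=\lceil(b+1)\ln n\rceil$. Join the ports of $\Gamma$ to those of $\Gamma'$ by $W$ disjoint paths of $L$ edges each. This network has $W(L+3)+8$ vertices. Let $W$ be the largest even number for which this is at most $n/\kappa$, so that

$$W=(1+o(1))\frac{n}{\kappa(b+1)\ln n},\qquad W\le\frac n{\ln n}.$$

Order $U$ by position along the paths. For each $i\le L$, the $i$th edges of the paths then form a layer. Apply Proposition 2 to these $L$ layers with $\eta=\varepsilon/4$, and let $p=\rho(z)$.

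Feasibility requires one complete path. If $p\le1/\mathrm e$, it follows that $P\{F\}\le W\mathrm e^{-L}\le n^{-b}/\ln n$.

If $p>1/\mathrm e$, let $M$ be the number of middle edges chosen. By the Chernoff bound, $M\ge(1-\varepsilon/2)WL/\mathrm e$ except with probability at most $\exp(-\varepsilon^2WL/(8\mathrm e))$, which is exponentially small in $n$. Outside this exceptional event,

$$\frac{Z_H}Z\ge\frac{M}{(1+\eta)L}\ge\frac{1-\varepsilon/2}{1+\varepsilon/4}\cdot\frac W{\mathrm e}.$$

For large $n$ this exceeds the ratio in the statement. □

A union bound over all cuts shows that $k=O(n)$ suffices for 0–1 requirements. The next theorem gains a logarithmic factor and matches the constant of Theorem 3 for $\kappa=1$ and $b=0$.

**Theorem 4.** *Fix $\varepsilon>0$ and let $k=(1+\varepsilon)n/(\mathrm e\ln n)$. For every integer-valued proper function and every basic optimal solution, the function $\rho_k$ gives*

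$$P\{F\text{ and }Z_H\le(1+\varepsilon)kZ\}=1-o(1),$$

*where the error term depends only on $n$ and $\varepsilon$.*

**Proof.** By (3) it suffices to prove feasibility. Let $\lambda(u,v)$ be the integer part of the maximum $u$–$v$ flow value under the capacities $x$. We first show that, with high probability, the chosen graph has $\lambda(u,v)$ edge-disjoint $u$–$v$ paths for all pairs $u,v$.

Fix a pair. Take a flow of value $\lambda(u,v)$ that uses each edge in one direction only. By the integrality of the flow polytope with unit capacities, it is a convex combination of 0–1 flows of the same value. There is thus a random subset $Y$ of the support that always contains $\lambda(u,v)$ edge-disjoint $u$–$v$ paths and satisfies $P\{e\in Y\}\le x_e$. Let $Y^\circ$ be its set of light edges.

Put $\gamma=\varepsilon/(3+3\varepsilon)$. For large $n$, (2) gives $E[\ell(Y)]\le(1-2\gamma)\ln n$ and $E|Y^\circ|\le\mathrm e\ln n$. Let $B$ be any set of at most $k/\ln n$ light edges. Markov's inequality gives

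$$P\{\ell(Y)>(1-\gamma)\ln n\}\le1-\gamma,\qquad P\{|Y^\circ|>\ln^2n\}\le\frac{\mathrm e}{\ln n},\qquad P\{Y\cap B\ne\emptyset\}\le\frac1{\ln n}.$$

For large $n$, some outcome of $Y$ avoids all three events. Apply this repeatedly, letting $B$ consist of the light edges already used. We obtain $J=\lfloor k/\ln^3n\rfloor$ outcomes $Y_1,\dots,Y_J$ with pairwise disjoint light parts and with $\ell(Y_i)\le(1-\gamma)\ln n$.

The heuristic chooses all of $Y_i$ with probability $\mathrm e^{-\ell(Y_i)}\ge n^{\gamma-1}$, and these events are independent. The probability that none occurs is at most

$$\exp(-Jn^{\gamma-1})=\exp\left(-\Omega(n^\gamma/\ln^4n)\right).$$

A union bound over the pairs proves the claim.

It remains to use a standard property of proper functions. Let $f(S)\ge1$, and take a Gomory–Hu tree [16] for the capacities $x$. In this tree, the two sides of each edge $uv$ form a minimum $u$–$v$ cut. Delete the tree edges with exactly one end in $S$. Then $S$ is a disjoint union of the resulting components, and the complement of each component is a disjoint union of sides of deleted edges.

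Since $f$ is proper, some deleted edge $uv$ has a side $R$ with $f(R)\ge f(S)$. Hence $\lambda(u,v)=\lfloor x(\delta(R))\rfloor\ge f(S)$. As $S$ separates $u$ from $v$, the chosen graph has at least $f(S)$ edges in $\delta(S)$. □

**Remark.** The shape of the function affects the constant. Consider $1-(1-x)^k$, with $k$ depending only on $n$, on the Steiner instances above. For $L=\lceil\log_2n\rceil$ we have $P\{F\}=o(1)$ unless $p\ge1/2$. This forces $k\ge((\ln2)^2-o(1))\,n/\ln n$. For $L=2$ and $\eta=o(1)$, the expected ratio is then at least $((\ln2)^2-o(1))\,n/\ln n$. Here $(\ln2)^2\approx0.48$, whereas $1/\mathrm e\approx0.37$.

### 4.3. Conditioning on feasibility

The conditional measure permits a very small probability of feasibility, so Theorem 3 does not apply to it. On parallel paths with a tiny $p$, conditioning typically selects a single path, which is cheap. We need an instance in which the *most likely* way of being feasible is expensive.

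**Theorem 5.**

(a) *Let $k=\sqrt n+2$. For every integer-valued proper function and every basic optimal solution, the function $\rho_k$ gives*

$$E[Z_H\mid F]\le\left(\tfrac52\sqrt n+4\right)Z.$$

(b) *Consider the Steiner tree problem or the divisibility problem. For every large multiple $n$ of $\kappa$ there is an instance on a simple graph with $n$ vertices and a unique LP optimum, on which every nondecreasing rounding function with $P\{F\}>0$ satisfies*

$$E[Z_H\mid F]\ge\tfrac17\sqrt{n/\kappa}\;Z.$$

**Proof.** (a) If $Z=0$ then $Z_H=0$, so assume $Z>0$. Apply (J2) to the support of $x$ with the costs $\ell_e$. By (2), there is a feasible edge set $Y$ with $\ell(Y)\le2\sqrt n/\mathrm e$. Hence $P\{F\}\ge\exp(-2\sqrt n/\mathrm e)$.

Let $T=\sum_{e\in E_0}c_eX_e/Z$. By Proposition 3(b), its coefficients lie in $[0,1]$. Since $\mathrm e^s-1\le(\mathrm e-1)s$ on this interval,

$$\ln E[\mathrm e^T]\le(\mathrm e-1)\,k\sum_{e\in E_0}\frac{c_ex_e}Z.$$

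Jensen's inequality gives

$$E[T\mid F]\le\ln E[\mathrm e^T\mid F]\le\ln E[\mathrm e^T]+\ln\frac1{P\{F\}}.$$

The edges of value one contribute equally to $Z_H$ and to $Z$. Therefore

$$\frac{E[Z_H\mid F]}Z\le(\mathrm e-1)k+\frac{2\sqrt n}{\mathrm e}\le\tfrac52\sqrt n+4.$$

(b) Start with a path $q_0,q_1,\dots,q_W$, which we call the *zigzag*. Join each $q_j$ to as many ports as it has zigzag edges, using ports of $\Gamma$ for even $j$ and ports of $\Gamma'$ for odd $j$. Each port is used once. The $2W$ joining paths are internally disjoint.

The joining path at $q_0$, and one of the two at $q_{W-1}$, are single edges. The other $2W-2$ are *long* and have $L=6W+7$ edges each.

Orient the middle edges from $\Gamma$ to the even $q_j$, from there to the odd $q_j$, and from there to $\Gamma'$. This orientation is acyclic and balanced, and $U$ induces a tree. For a suitable topological order, the $W$ zigzag edges form a layer. The network has $12W^2+5W-3$ vertices. Take the largest even $W$ for which this is at most $n/\kappa$, and apply Proposition 2 to the zigzag layer with $\eta=1/W$.

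Let $M$ be the number of zigzag edges chosen, and let $p=\rho(z)$, which is positive because $P\{F\}>0$. We claim that $E[M\mid F]\ge W/2$. Throughout, we condition on all leaf edges being chosen. This is implied by $F$ and does not affect the other edges.

If $p\ge1/2$, Harris's inequality [17] gives $E[M\mid F]\ge E[M]\ge W/2$, because both $M$ and $F$ are increasing.

Suppose that $p<1/2$. Consider the path edges of both gadgets, the two short joining paths, and the zigzag from $q_0$ to $q_{W-1}$. These $5W+7$ edges connect $\Gamma\cup\Gamma'$. Each has value at least $z$, so monotonicity of $\rho$ gives $P\{F\}\ge p^{5W+7}$. It follows that

$$P\{\text{some long path is complete}\mid F\}\le2Wp^{L-5W-7}\le2W2^{-W}\le\tfrac3{16}.$$

If no long path is complete, every path from $\Gamma$ to $\Gamma'$ traverses the zigzag from $q_0$ to $q_{W-1}$. Hence $E[M\mid F]\ge\frac{13}{16}(W-1)\ge W/2$, which proves the claim.

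Finally, $W/(2+2\eta)=(1+o(1))\sqrt{n/(48\kappa)}$, and this exceeds $\frac17\sqrt{n/\kappa}$ for large $n$. □

### 4.4. The random graph conjecture

Conjecture 1 of [2] concerns a graph property that has a cutset formulation and has critical probability $(g(n)+c_n)/n$ in $G_{n,p}$. It asserts that the function $1-(1-x)^{g(n)}$ then yields a solution of cost $O(g(n))\,Z$.

**Corollary 1.** *The conjecture is false for the property that all components have order divisible by three, where $3\mid n$. This property has $g(n)=\ln n$ and integrality gap at most two. However, on instances with a unique LP optimum:*

1. *for any fixed polynomial number of trials, with probability $1-o(1)$ every feasible outcome has ratio $\Omega(n/\ln n)$;*
2. *the expected ratio given feasibility can be $\Omega(\sqrt n)$.*

**Proof.** The property is implied by connectivity, and it implies that there is no isolated vertex. At $p=(\ln n+c)/n$ both of these events have limiting probability $\exp(-\mathrm e^{-c})$ [18], so the property has the same limit. The gap is at most two by [5]. For at most $n^b$ trials, the first assertion follows from Theorem 3 and a union bound. The second is Theorem 5(b). □

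**Remark.** If $f$ need not be proper, even the existence of a cheap solution can fail. This follows from a small change to the bisection example in [2]. Let $n=4h$, and let $f(S)=1$ exactly when $|S|\in\{1,n/2,n-1\}$. As above, $g(n)=\ln n$. In the complete graph, give cost zero to a perfect matching and cost one to all other edges.

Value one on the matching and $4/n^2$ elsewhere shows that $Z\le2$. The matching together with fewer than $h$ other edges leaves more than $h$ components. Among any $h$ of these, some nonempty subfamily contains a number of matching edges that is divisible by $h$. This number is less than $2h$, so it equals $h$, and the subfamily is an uncovered bisection. The gap is therefore at least $n/8$. Corollary 1 shows that the conjecture remains false when this kind of obstruction is absent.

## 5. Concluding remarks

We determined the best guarantee of a rounding function, applied to a basic optimal solution, in four settings.

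| Problem | Measure | Best ratio |
|---|---|---|
| Set covering | conditional mean | $\ln D+\ln\ln D+1+o(1)$ |
| Spanning tree | high probability | $(2+o(1))\ln n$ |
| Proper functions | high probability | $(1/\mathrm e+o(1))\,n/\ln n$ |
| Proper functions | conditional mean, nondecreasing $\rho$ | $\Theta(\sqrt n)$ |

Connectivity and divisibility by three have the same limit law in the uniform random graph, yet their rounding ratios differ by a factor of order $n/\ln^2n$. Three questions remain open.

1. What is the constant in Theorem 5, and does its lower bound hold for functions that are not monotone?
2. Theorem 3 is sharp for Steiner trees when $b=0$. What is the exact constant when a success probability of $n^{-b}$, with $b>0$, is acceptable?
3. Do similar lower bounds hold when the probability of an edge may depend on the LP solution in a neighborhood of that edge?
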